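# A Threshold for Lossless Decoupling of Hammerstein System Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask when a Hammerstein input–output record can be replaced, without loss of information, by two independent records, one for each block. The input is i.i.d. uniform on a $d$-dimensional cube, and the noise is Gaussian with a covariance known up to a small error. The characteristic has Hölder exponent $\alpha\le1$, and the impulse response lies in an ellipsoid with decay exponent $\beta>1/2$. If $\alpha\beta>d/4$, then after short preliminary experiments an explicit randomized transformation produces two such records, with vanishing total variation error. In one the linear block is known, and in the other the inner signal is known. The transformation is asymptotically reversible. If $\alpha\beta<d/4$, there are shrinking parameter neighborhoods on which no product of separate experiments is equivalent to the Hammerstein record. The boundary case is left open.**

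***Index Terms*—Asymptotic equivalence, decoupling, Hammerstein system, Le Cam distance, nonparametric identification.**

## I. Introduction

The signal connecting the two blocks of a Hammerstein system cannot be measured. Identification methods therefore either fit both blocks jointly or try to isolate one block at a time [2]–[4]. Hasiewicz and Mzyk [1] proposed a scheme of the second kind: estimate the inner signal nonparametrically, then fit each block as though that estimate were a measurement. Their guaranteed rates are slower than parametric. Their linear stage is also an errors-in-variables problem, which they control by using only a small part of the record in it.

Better rates for particular estimates are known [3], [5], as are oracle properties in the related additive regression model [6]. Each such result concerns one procedure and one measure of error. A more basic question behind [1] is whether the *data* can be separated: is a Hammerstein record statistically the same as two independent records, each concerning a single block? If so, every method designed for one block alone is available, and joint identification has nothing to add.

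We answer this question in the sense of Le Cam [7]. Under the assumptions of Section II, which include Gaussian noise and a known i.i.d. input law, we show the following.

1. If $\alpha\beta>d/4$, the record splits near a nominal model into a static experiment with known dynamics and a linear experiment with known inner signal (Theorem 1).
2. Two preliminary records of negligible length supply the nominal model, uniformly over a fixed class of nondegenerate systems (Theorem 2).
3. If $d=1$, $\alpha>1/2$ and the noise covariance is known, the static experiment can be replaced by direct measurement of the inner signal in white noise (Theorem 3).
4. If $\alpha\beta<d/4$, local splitting fails at some nominal models, whatever two experiments are proposed as factors (Theorem 4).

The closest earlier results are the white noise approximations of regression [8]–[10], functional linear regression [11] and additive regression [12]. We borrow orthogonalization of a random design from Reiß [10] and localization by a preliminary estimate from Nussbaum [13]. The approximations in [8]–[10] need smoothness above $d/2$. Theorem 1 also holds below that level, because only the linear factor is approximated by a Gaussian shift. To our knowledge, neither the splitting of the Hammerstein experiment nor its threshold has been established before.

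## II. Statement of the Problem

The system is

$$y_k=b+\sum_{i\ge0}\gamma_iw_{k-i}+z_k,\qquad w_k=\mu(u_k),\qquad k=1,\dots,n. \tag{1}$$

Fix a constant $L\ge1$.

*Assumption 1:* The inputs $u_k$, $k\le n$, are i.i.d. uniform on $[0,1]^d$. They are recorded, including those preceding the first output.

*Assumption 2:* The characteristic belongs to the class $\mathbb F_L$ defined by $\int\mu=0$, $|\mu|\le L$ and $|\mu(u)-\mu(u')|\le L|u-u'|_\infty^\alpha$, where $0<\alpha\le1$. A nonzero mean would be absorbed in the offset $b$.

*Assumption 3:* The impulse response belongs to the class $\mathbb G_L$ defined by $\sum_i(1+i)^{2\beta}\gamma_i^2\le L^2$, where $\beta>1/2$. Thus $\|\gamma\|_1\le C$ and $\sum_{i>s}\gamma_i^2\le L^2s^{-2\beta}$.

*Assumption 4:* The noise vector is $N(0,\Sigma)$ and independent of the input. A matrix $\Sigma_\circ$ with eigenvalues in $[1/L,L]$ is known such that $\|\Sigma-\Sigma_\circ\|\le n^{-\kappa}$, for some $\kappa>1/(4\beta)$.

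Since $1/(4\beta)<1/2$, a noise model of nearly parametric accuracy always suffices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$, $\ell^2$ or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $C,c$ depend only on $L$, $d$ and the fixed exponents. Throughout, $n$ is large.

An *experiment* is a family of distributions indexed by the unknown parameter. The Le Cam distance $\Delta(\mathcal E,\mathcal F)$ is the infimum of $\epsilon$ such that each experiment can be simulated from the other, by a parameter-free randomization, with total variation error at most $\epsilon$ at every parameter value. For losses in $[0,1]$, Bayes and minimax risks in the two experiments differ by at most $\Delta$ [7]. The symbol $\otimes$ denotes independent observation of two experiments.

Our aim is to decide when (1) is close in this distance to a product of one experiment for each block.

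## III. Background of the Approach

Put

$$p=\frac d{2\alpha+d},\qquad q=\frac1{2\beta+1}.$$

Then $q<1/2$, and $\alpha\beta>d/4$ is equivalent to $p+q<1$. The classical squared estimation errors for the two classes are $n^{p-1}$ and $n^{q-1}$.

For $l\ge0$, let $\lambda_l=2^ln$ and $s_l=\lceil\lambda_l^q\rceil$, and let $m_l$ be the largest power of $2^d$ not exceeding $\lambda_l^p$. A *histogram of level $l$* is a function constant on each of the $m_l$ congruent dyadic cells of the cube. If $\mu_l$ denotes the cell average of $\mu$, then

$$\sup|\mu-\mu_l|^2\le C\lambda_l^{p-1},\qquad \sum_{i>s_l}\gamma_i^2\le C\lambda_l^{q-1}. \tag{2}$$

A *nominal model* $(\nu,\gamma^\circ,b^\circ)$ consists of:

- a histogram $\nu$ of level $0$ with $\int\nu=0$, $\|\nu\|=1$ and $|\nu|\le L$;
- a filter $\gamma^\circ\in\mathbb G_L$ with $\|\gamma^\circ\|\ge1/L$;
- a real number $b^\circ$.

For $\eta>0$, its neighborhood is $\Theta'_n\times\Theta''_n$, where

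$$\Theta_n'=\Big\{(\mu,\Sigma):\ \mu\in\mathbb F_L,\ \int\mu\nu=1,\ \|\mu-\nu\|^2\le n^{p-1+\eta},\ \|\Sigma-\Sigma_\circ\|\le n^{-\kappa}\Big\},$$

$$\Theta_n''=\big\{(\gamma,b):\ \gamma\in\mathbb G_L,\ \|\gamma-\gamma^\circ\|^2+(b-b^\circ)^2\le n^{q-1+\eta}\big\}.$$

The condition $\int\mu\nu=1$ fixes the gain that could otherwise be moved between the blocks.

Let $T_\gamma=(\gamma_{k-t})_{1\le k\le n,\,t\le n}$, with $\gamma_i=0$ for $i<0$. Let $f(u)$ denote the sequence $(f(u_t))_{t\le n}$, and $e_i$ the unit impulse at lag $i$. For centered $f$,

$$\|T_\gamma\|\le\|\gamma\|_1,\qquad \|T_\gamma\|_F^2=n\|\gamma\|^2,\qquad E|T_\gamma f(u)|^2=n\|\gamma\|^2\|f\|^2. \tag{3}$$

We compare three experiments. Each includes its input sequence.

- The Hammerstein experiment $\mathcal H_n$ is (1), with parameter in $\Theta_n'\times\Theta_n''$.
- The static experiment $\mathcal S_n$ is $y'=T_{\gamma^\circ}\mu(u')+z'$ with $z'\sim N(0,\Sigma)$, indexed by $\Theta_n'$. Its filter is known.
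- The linear experiment $\mathcal L_n$ is $y''=b\mathbf1+T_\gamma\nu(u'')+z''$ with $z''\sim N(0,\Sigma_\circ)$, indexed by $\Theta_n''$. Its inner signal is known exactly.

Write $f=\mu-\nu$, $g=\gamma-\gamma^\circ$ and $a=b-b^\circ$. The whitened residual of the nominal model is

$$\begin{aligned}r&=\Sigma_\circ^{-1/2}\big(y-b^\circ\mathbf1-T_{\gamma^\circ}\nu(u)\big)\\&=\Sigma_\circ^{-1/2}\big(T_{\gamma^\circ}f(u)+[T_g\nu(u)+a\mathbf1]+T_gf(u)+z\big).\end{aligned} \tag{4}$$

By (3), the bilinear term $T_gf(u)$ has expected energy at most $n^{p+q-1+2\eta}$, which suggests the threshold. The main difficulty lies in the two linear terms. Each has energy growing as a power of $n$, yet they must be separated with an error of vanishing *total* energy. We achieve this by orthogonalizing the two blocks alternately, one resolution level at a time.

## IV. Two-Stage Decoupling

Assume $\alpha\beta>d/4$.

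*Stage 1 (Nominal model):* Take two preliminary records of length $n_0=\lceil n^{1-\eta/2}\rceil$. They are independent of each other and of the main record, and their noise covariances have norm at most $L$.

From the first record compute

$$\sum_j\Big(\frac1{n_0}\sum_ky_k\varphi_j(u_k)\Big)\varphi_j,$$

where $\{\varphi_j\}$ is an orthonormal basis of the centered histograms of level $0$. Project this function onto the centered histograms of level $0$ bounded by $L$. Call the result $\tilde\mu$, and put $\nu=\tilde\mu/\|\tilde\mu\|$.

From the second record take $b^\circ$ as the output mean, and compute $\tilde\gamma_i=n_0^{-1}\sum_ky_k\nu(u_{k-i})$ for $0\le i\le s_0$. Let $\gamma^\circ$ be the projection of $\tilde\gamma$ onto $\mathbb G_{L^2}$. If $\|\tilde\mu\|<1/(2L)$ or $\|\gamma^\circ\|<1/(4L)$, use any fixed nominal model.

*Stage 2 (Splitting):* Choose $\vartheta$ with

$$\frac1{1-q}<\vartheta<\min\Big\{\frac1p,\frac1q,\frac{2\kappa}q\Big\}. \tag{5}$$

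This is possible because $p+q<1$, $q<1/2$ and $\kappa>1/(4\beta)$. Let $l_*$ be the last level with $\lambda_l\le n^\vartheta$, and put $m=m_{l_*}$, $s=s_{l_*}$. A bar over a filter denotes truncation to lags $0,\dots,s$.

Let $\mathcal A_l$ be the space of histograms of level $l$ orthogonal to $1$ and $\nu$. Let $\mathcal B_l$ be the space of pairs $(g,a)$ with $g_i=0$ for $i>s_l$. Write $\mathcal A=\mathcal A_{l_*}$ and $\mathcal B=\mathcal B_{l_*}$. On $\mathcal V=\mathcal A\oplus\mathcal B$ define

$$X(f,g,a)=\Sigma_\circ^{-1/2}\big(T_{\bar\gamma^\circ}f(u)+T_g\nu(u)+a\mathbf1\big),\qquad \langle\xi,\xi'\rangle=\frac1nE\,(X\xi\cdot X\xi').$$

This inner product is deterministic and makes $\mathcal A$ orthogonal to $\mathcal B$. Its squared norm $\|\xi\|_{\mathcal V}^2$ is uniformly equivalent to $\|f\|^2+\|g\|^2+a^2$.

Number the spaces

$$\mathcal A_0\subset\mathcal A_0\oplus\mathcal B_0\subset\mathcal A_1\oplus\mathcal B_0\subset\mathcal A_1\oplus\mathcal B_1\subset\dots\subset\mathcal V \tag{6}$$

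as $\mathcal U_1,\mathcal U_2,\dots$, with $\mathcal U_0=\{0\}$. Let $\mathcal W_j=\mathcal U_j\ominus\mathcal U_{j-1}$, and let $\Pi_j$ be the orthogonal projection of $\mathbb R^n$ onto $X\mathcal U_j$. Put

$$Y_j=(I-\Pi_{j-1})X|_{\mathcal W_j},\qquad Q_j=Y_j(Y_j^*Y_j)^{-1/2},$$

with $Q_j=0$ if $Y_j$ is not injective. When $X$ is injective, $Q=\bigoplus_jQ_j$ is an isometry of $\mathcal V$ into $\mathbb R^n$. Let $Q_{\mathcal B}$ be its restriction to $\mathcal B$, and let $P=Q_{\mathcal B}Q_{\mathcal B}^*$.

Draw $\zeta\sim N(0,I_n)$ and compute

$$Z=Q_{\mathcal B}^*r,\qquad r'=(I-P)r+P\zeta,\qquad y'=T_{\gamma^\circ}\nu(u)+\Sigma_\circ^{1/2}r'. \tag{7}$$

The static record is $(u,y')$. The reverse transformation is

$$y=b^\circ\mathbf1+T_{\gamma^\circ}\nu(u)+\Sigma_\circ^{1/2}\big[(I-P)r'+Q_{\mathcal B}Z\big]. \tag{8}$$

The linear record is obtained by applying (8) to $Z$ with a freshly drawn input and with $r'$ replaced by fresh standard Gaussian noise.

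Let $\mathcal G_n$ be the experiment of observing $\sqrt n\,(\bar g,a)$ plus a standard Gaussian vector of $\mathcal B$.

*Theorem 1:* Let Assumptions 1–4 hold and let $\alpha\beta>d/4$. For every sufficiently small $\eta>0$, uniformly over nominal models,

$$\Delta(\mathcal H_n,\mathcal S_n\otimes\mathcal L_n)\le Cn^{-c},\qquad \Delta(\mathcal L_n,\mathcal G_n)\le Cn^{-c}.$$

The bounds are attained by (7) and (8). The admissible range of $\eta$ does not depend on $L$.

*Proof:* See Appendix A.

*Remark 1:* For any loss in $[0,1]$ that involves only $\mu$, the minimax risk in $\mathcal H_n$ therefore equals that in $\mathcal S_n$ up to $Cn^{-c}$. For any such loss involving only $\gamma$, it equals that in $\mathcal L_n$. The errors-in-variables problem of [1, Remark 4] disappears, since the estimated characteristic $\nu$ generates the true regressors of the transformed linear record.

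The next theorem removes the need for a given nominal model.

*Theorem 2:* Let Assumptions 1–4 hold, let $\alpha\beta>d/4$, and let $\eta>0$ be sufficiently small. Take as parameter set all systems satisfying these assumptions with $\gamma_0=1$, $\|\mu\|\ge1/L$ and $|b|\le L$. Put $t=\int\mu\nu$, with $\nu$ from Stage 1.

The two preliminary records together with the main record are within Le Cam distance $Cn^{-c}$ of the following experiment: the same preliminary records, followed by two conditionally independent records

$$y'=T_{\gamma^\circ}(\mu/t)(u')+z',\qquad y''=b\mathbf1+T_{t\gamma}\,\nu(u'')+z''.$$

Their inputs and noises are as in $\mathcal S_n$ and $\mathcal L_n$. Any convention may be used when $t=0$.

*Proof:* See Appendix B.

The factor $t$ is the usual gain shared by the blocks. It appears as the first tap of the filter in the linear record.

For a smoother characteristic, the filter can also be removed from the static record. Put

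$$J=n^{-1}\operatorname{tr}\big(T_{\gamma^\circ}^T\Sigma_\circ^{-1}T_{\gamma^\circ}\big).$$

Let $\mathcal D_n$ consist of the pairs $(u_k,\ \mu(u_k)+J^{-1/2}\varepsilon_k)$, $k=1,\dots,n$, with $\varepsilon_k$ i.i.d. $N(0,1)$.

*Theorem 3:* Let Assumptions 1–4 hold with $d=1$ and $\alpha>1/2$, and restrict the parameter set to $\Sigma=\Sigma_\circ$. For every sufficiently small $\eta>0$, uniformly over nominal models,

$$\Delta(\mathcal H_n,\mathcal D_n\otimes\mathcal L_n)\le Cn^{-c}.$$

*Proof:* See Appendix C.

In this range the inner signal is, for all statistical purposes, a measured signal in both subproblems.

## V. The Limit of Decoupling

Below the threshold, no other choice of factors restores the splitting.

*Theorem 4:* Let $\beta>1/2$, $\alpha\beta<d/4$, $L\ge30$, $\Sigma_\circ=I$ and $\eta>0$. There is a sequence of nominal models such that, for all experiments $\mathcal E_n'$ indexed by $\Theta_n'$ and $\mathcal E_n''$ indexed by $\Theta_n''$,

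$$\liminf_{n\to\infty}\Delta(\mathcal H_n,\mathcal E_n'\otimes\mathcal E_n'')\ge\tfrac13 .$$

*Proof:* See Appendix D.

*Remark 2:* The proof exhibits a decision problem that is solved with probability tending to one from the Hammerstein record. From two separate records, one for each block with the other block fixed, its success probability tends to zero. The joint procedure exploits sample correlations between the regressors of the two blocks. These are individually negligible, but below the threshold there are enough of them to matter. The theorem does not assert that estimation rates deteriorate.

## VI. Example

An FIR or exponentially stable filter belongs to $\mathbb G_L$ for every $\beta$, with a suitable $L$. Such dynamics can therefore be decoupled from a characteristic of any Hölder exponent and any input dimension. For a Lipschitz characteristic, every $\beta>1/2$ suffices when $d\le2$, and the threshold is $\beta=d/4$ when $d\ge3$.

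Suppose $\alpha\beta>d/4$ and $\Sigma=\Sigma_\circ=\sigma^2I$. Let $Z_i$ be the filter coordinates of $Z$, and put $\hat\gamma_i=\gamma_i^\circ+Z_i/\sqrt n$. On the neighborhood of Theorem 1, up to total variation error $Cn^{-c}$,

$$\hat\gamma_i=\gamma_i+\sigma n^{-1/2}\varepsilon_i,\qquad i=0,\dots,s,$$

with i.i.d. standard Gaussian $\varepsilon_i$ independent of the static record. This holds jointly for at least $cn^{1/(2\beta)}$ taps. Shrinkage estimates, order tests and confidence sets for the Gaussian sequence model can thus be applied unchanged. In the setting of Theorem 3, the equivalent direct measurement of the inner signal has noise variance $\sigma^2/\|\gamma^\circ\|^2$.

## VII. Conclusion

For i.i.d. uniform input, Gaussian noise and $\beta>1/2$, the curve $\alpha\beta=d/4$ separates two regimes. Above it, a Hammerstein record can be transformed reversibly, up to a vanishing error, into one record for each block. Below it, such a splitting fails on some shrinking neighborhoods. We have not treated the curve itself, Hölder exponents above one, or non-Gaussian noise such as the bounded noise of [1].

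## Appendix

### A. Proof of Theorem 1

Let $\Omega$ be the event of Lemma 7, so that $\Pr(\Omega^c)\le C/n$. Put $h=(\bar g,a)$ and $v=\Sigma_\circ^{-1/2}T_{\gamma^\circ}f(u)$. By (4),

$$r=v+\sqrt n\,Qh+\rho+\Sigma_\circ^{-1/2}z, \tag{9}$$

where

$$\rho=\Sigma_\circ^{-1/2}\big(T_gf(u)+T_{g-\bar g}\nu(u)\big)+\big(Xh-\sqrt n\,Qh\big).$$

We first show that

$$E\,1_\Omega\big(|\rho|^2+|Pv|^2\big)\le Cn^{-c}. \tag{10}$$

*The remainder.* By (2), (3) and (5), the first part of $\rho$ has expected squared norm at most

$$Cn^{p+q-1+2\eta}+Cn^{1-\vartheta(1-q)}\le Cn^{-c}.$$

Write $h=\sum_lh_l$ with $h_l\in\mathcal B_l\ominus\mathcal B_{l-1}$ and $\mathcal B_{-1}=\{0\}$. Since $\mathcal A\perp\mathcal B$, each of these increments is one of the spaces $\mathcal W_j$. We have $\|h_0\|_{\mathcal V}^2\le Cn^{q-1+\eta}$. For $l\ge1$, the norm of $h_l$ is at most the distance from $h$ to $\mathcal B_{l-1}$, so (2) gives $\|h_l\|_{\mathcal V}^2\le C\lambda_l^{q-1}$. Lemma 7 and Minkowski's inequality yield

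$$\big(E1_\Omega|Xh-\sqrt nQh|^2\big)^{1/2}\le C\sum_l\big[(\lambda_l^p+\lambda_l^q)\lambda_l^{q-1}n^\eta\big]^{1/2}\le Cn^{-c}, \tag{11}$$

because $p+q<1$, $2q<1$ and $\eta$ is small.

*The static signal.* Replacing $\gamma^\circ$ by $\bar\gamma^\circ$ changes $v$ by a vector of expected squared norm at most $Cn^{1-\vartheta(1-q)}$. It therefore suffices to treat $\bar v=\Sigma_\circ^{-1/2}T_{\bar\gamma^\circ}f(u)$.

Let $P_l=Q_jQ_j^*$ for the step of (6) that adds $\mathcal B_l$. This projection has rank at most $s_l+2$ and annihilates $X\mathcal A_l$. It is measurable with respect to the $\sigma$-field $\mathcal F_l$ recording the level-$l$ cell of every input. On $\Omega$, the matrix $P$ is the orthogonal sum of the $P_l$.

Let $f_l$ be the level-$l$ cell average of $f$. Since $\int f_l=0$ and $\int f_l\nu=\int f\nu=0$, we have $f_l\in\mathcal A_l$. Hence

$$P_l\bar v=P_l\Sigma_\circ^{-1/2}T_{\bar\gamma^\circ}(f-f_l)(u).$$

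Given $\mathcal F_l$, the variables $(f-f_l)(u_t)$ are independent and centered. Their variances are at most $C\lambda_l^{p-1}$, because $f-f_l=\mu-\mu_l$. Therefore

$$E|P_l\bar v|^2\le C\lambda_l^{p-1}E\|P_l\Sigma_\circ^{-1/2}T_{\bar\gamma^\circ}\|_F^2\le C\lambda_l^{p+q-1}.$$

Summing over $l$ completes the proof of (10).

*Comparison of distributions.* Fix $u\in\Omega$. The noise in (9) has covariance $I+D$, with $\|D\|\le Cn^{-\kappa}$. In $\mathcal S_n\otimes\mathcal G_n$, the pair $(r',Z)$ is Gaussian with mean $(v,\sqrt nh)$ and covariance $\operatorname{diag}(I+D,I)$.

The pair produced by (7) is also Gaussian. Its mean differs from $(v,\sqrt nh)$ by at most $C(|\rho|+|Pv|)$. Its covariance differs from $\operatorname{diag}(I+D,I)$ by a matrix of rank at most $Cs$ and norm at most $C\|D\|$.

Conversely, (8) applied to $\mathcal S_n\otimes\mathcal G_n$ produces a residual with mean $(I-P)v+\sqrt nQh$ and covariance $I+(I-P)D(I-P)$. These differ from the mean and covariance in (9) within the same bounds.

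For Gaussian laws with covariance eigenvalues in $[1/2,2]$, Pinsker's inequality bounds total variation by a constant times the sum of the distance between the means and the Frobenius distance between the covariances. Both conditional errors are thus at most

$$C\big(|\rho|+|Pv|+\sqrt s\,n^{-\kappa}\big).$$

Averaging over $u$ and using (5) and (10), we obtain

$$\Delta(\mathcal H_n,\mathcal S_n\otimes\mathcal G_n)\le Cn^{-c}.$$

The same argument applies to $f=0$ and $\Sigma=\Sigma_\circ$. In that case the original record is $\mathcal L_n$, and the static record does not depend on the parameter. Hence $\Delta(\mathcal L_n,\mathcal G_n)\le Cn^{-c}$, and the triangle inequality finishes the proof. ∎

### B. Proof of Theorem 2

Since $\gamma_0=1$, the unprojected histogram in Stage 1 has expectation $\mu_0$, the level-$0$ cell average of $\mu$. Apply Lemma 5 with $W=T_{e_0}^TT_\gamma$ and use $\sum_j\varphi_j^2\le m_0$. The signal contributes at most $Cm_0/n_0$ to the sum of the coefficient variances. The offset and the independent noise contribute at most the same amount. Projection onto a convex set containing $\mu_0$ does not increase the distance to $\mu_0$. Thus

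$$E\|\tilde\mu-\mu\|^2\le Cn^{p-1+\eta/2}.$$

When $\|\tilde\mu-\mu\|\le1/(4L)$, we have $\|\tilde\mu\|\ge3/(4L)$ and $|t-\|\tilde\mu\||\le\|\tilde\mu-\mu\|$. It follows that $1/(2L)\le t\le L$ and $\|\mu/t-\nu\|\le C\|\tilde\mu-\mu\|$.

Condition on such a first record. Then $E\tilde\gamma_i=t\gamma_i$, and Lemma 5 gives $\operatorname{Var}\tilde\gamma_i\le C/n_0$. By (3), also $E(b^\circ-b)^2\le C/n_0$. Since $t\gamma\in\mathbb G_{L^2}$, we obtain

$$E\big[\|\gamma^\circ-t\gamma\|^2+(b^\circ-b)^2\big]\le Cn^{q-1+\eta/2}$$

for the projected estimate.

By Markov's inequality, with probability at least $1-Cn^{-c}$, the representation $(\mu/t,t\gamma,b)$ of the system lies in the neighborhood of the computed nominal model, with $L$ replaced by $4L^2$. The main record is independent of the preliminary records. We may therefore apply Theorem 1 conditionally on them, and the exceptional event adds at most its probability to the error. ∎

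### C. Proof of Theorem 3

Here $p,q<1/2$. Since $\Sigma=\Sigma_\circ$, the last restriction in (5) is unnecessary, and we take $\vartheta=2$. Put $f_*=f_{l_*}$. Replacing $v$ by $Xf_*$ costs expected energy at most

$$Cn^{1-2(1-p)}+Cn^{1-2(1-q)}\le Cn^{-c}.$$

On $\mathcal A$, the inner product is $\bar J$ times the $L^2$ inner product, where $\bar J$ is $J$ computed with $\bar\gamma^\circ$. Hence $f_0$ and the differences $f_l-f_{l-1}$ lie in increments of (6). Their squared norms are at most $C\lambda_l^{p-1}n^\eta$. As in (11), Lemma 7 gives

$$E1_\Omega|Xf_*-\sqrt nQf_*|^2\le Cn^{-c}.$$

Thus $r$ equals $\sqrt nQ(f_*,h)$ plus standard Gaussian noise, up to a negligible shift.

Applying $Q^*$ gives a Gaussian shift on $\mathcal V$. Conversely, one draws the input, applies $Q$, and fills the orthogonal complement of its range with fresh noise. So $\mathcal H_n$ is within $Cn^{-c}$ of the product of $\mathcal G_n$ and the observation of $\sqrt{n\bar J}\,f_*$ in standard Gaussian noise on $(\mathcal A,L^2)$. We have $c\le J\le C$ and $|J-\bar J|\le Cs^{-\beta}$, so $\bar J$ may be replaced by $J$ at cost $C\sqrt n\,s^{-\beta}\le Cn^{-c}$.

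Finally, $\mathcal D_n$ is itself a Hammerstein experiment, with fixed filter $e_0$, zero offset and noise covariance $I/J$. By the result just proved, with a larger $L$, it is within $Cn^{-c}$ of the same Gaussian shift on $\mathcal A$. The argument of Appendix A also gives $\Delta(\mathcal L_n,\mathcal G_n)\le Cn^{-c}$ for this choice of $\vartheta$. ∎

### D. Proof of Theorem 4

Now $p+q>1$ and $q<1/2<p$. In this proof, choose integers $m\asymp n^{p-\eta'}$ and $s\asymp n^{q-\eta'}$, with $\eta'>0$ so small that $ms\ge n^{1+\eta'}$. In particular $s\le m\le n^{1-c}$.

*The prior.* Let $\omega(u)=2\sin(4\pi u^{(1)})$ when the first coordinate satisfies $u^{(1)}\ge1/2$, and let $\omega(u)=0$ otherwise. Then $\int\omega=0$ and $\|\omega\|=1$. With $\omega_0$ its level-$0$ cell average, put

$$\nu=\omega_0/\|\omega_0\|,\qquad \mu_*=\omega/\|\omega_0\|,\qquad \gamma^\circ=e_0,\qquad b^\circ=0.$$

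Note that $\int\mu_*\nu=1$ and $(\mu_*,I)\in\Theta_n'$.

In the half-cube $u^{(1)}<1/2$, place $m$ disjoint rescaled copies $\varphi_j$ of a smooth, centered bump, each of unit $L^2$ norm. They are bounded by $C\sqrt m$ and are orthogonal to $1$, $\omega$ and $\nu$. Take $\Sigma=I$, $b=0$ and

$$\mu=\mu_*+\frac1{\sqrt n}\sum_{j=1}^m\theta_j\varphi_j,\qquad \gamma=e_0+\frac{\|\omega_0\|}{\sqrt n}\sum_{i=1}^s\chi_ie_i,$$

with all $\theta_j,\chi_i$ independent $N(0,1)$.

The Hölder norm of the first perturbation is $O_P(m^{1/2+\alpha/d}\sqrt{\log n/n})=o_P(1)$. The squared ellipsoid norm of the second is $O_P(s^{2\beta+1}/n)=o_P(1)$. Their squared $L^2$ and $\ell^2$ norms are $O_P(m/n)$ and $O_P(s/n)$. The parameter therefore lies in $\Theta_n'\times\Theta_n''$ with probability tending to one. Conditioning the prior on this event changes all probabilities below by $o(1)$.

Let $\Phi$ be the matrix with columns $(\varphi_j(u_k))_k$ and $(\omega(u_{k-i}))_k$, $1\le i\le s$. Then

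$$y-(\mu_*(u_k))_k=n^{-1/2}\Phi\binom\theta\chi+\rho+z,\qquad \rho=T_{\gamma-e_0}(\mu-\mu_*)(u). \tag{12}$$

Write

$$\frac1n\Phi^T\Phi=I+F,\qquad F=\begin{pmatrix}F_1&K\\K^T&F_2\end{pmatrix}.$$

By Lemma 6, with probability tending to one, $\|F\|\le\delta:=C_1\sqrt{m/n}\,\log n$. Chebyshev's inequality for each diagonal entry gives $E|\operatorname{tr}F_2|\le Cs/\sqrt n\le C\sqrt s$.

Let $\mathcal H_n'$ be the restriction of $\mathcal H_n$ to $(\gamma,b)=(e_0,0)$, and $\mathcal H_n''$ its restriction to $(\mu,\Sigma)=(\mu_*,I)$. Under our prior, $\mathcal H_n'\otimes\mathcal H_n''$ is an exactly linear Gaussian model given its inputs. Its information matrix is $I+F$, with the same bounds on $F$ and with $K=0$.

*The decision problem.* Put $\epsilon=(\log n)^{-4}$ and $\tau=s\delta(\log n)^{-15/2}$. An action consists of a vector $x\in\mathbb R^s$ and an $m\times s$ matrix $A$ with $\|A\|\le\epsilon$. It succeeds if

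$$S:=|\chi+A^T\theta-x|^2-\tfrac12\big(s+\|A\|_F^2\big)\le-\tau .$$

In a linear Gaussian model with information $I+F$, the posterior covariance of $\chi+A^T\theta$ is

$$C_A=U^T(2I+F)^{-1}U,\qquad U=\binom AI .$$

When $\|F\|\le\delta$, we have $\|C_A\|\le C$ and $(2I+F)^{-1}=I/2-F/4+O(\delta^2)$ in operator norm. Using $\|A\|_F^2\le s\epsilon^2$, we get, uniformly in $A$,

$$\operatorname{tr}C_A-\tfrac12(s+\|A\|_F^2)=-\tfrac12\operatorname{tr}(A^TK)-\tfrac14\operatorname{tr}F_2+O(s\delta\epsilon^2+s\delta^2). \tag{13}$$

Each of $\sqrt s$, $s\delta\epsilon^2$ and $s\delta^2$ is $o(\tau)$. For the first, this follows from $ms\ge n^{1+\eta'}$.

*Separate records.* By Anderson's inequality [15], a centered Gaussian vector gives at least as much probability to a centered ball as to any translate of it. Given the data and $A$, the best $x$ is therefore the posterior mean. The squared error then has mean $\operatorname{tr}C_A$ and variance at most $Cs$. Since $K=0$, (13) and Chebyshev's inequality show that the success probability tends to zero, uniformly over all procedures.

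*The joint record.* Each entry

$$\sqrt nK_{ji}=n^{-1/2}\sum_k\varphi_j(u_k)\omega(u_{k-i})$$

is a martingale sum. Its increments are $O(\sqrt{m/n})=o(1)$, and its predictable variance tends to one in probability. By the martingale central limit theorem [16], it converges to $N(0,1)$ along every sequence of index pairs. Thus

$$\max_{j,i}\Pr\big(nK_{ji}^2\le2/\log n\big)\to0 .$$

By Markov's inequality, with probability tending to one at least half of the entries satisfy $nK_{ji}^2>2/\log n$. Then $\|K\|_F^2\ge ms/(n\log n)$.

Choose $A=\epsilon K/\delta$, which is admissible when $\|F\|\le\delta$. With probability tending to one,

$$\operatorname{tr}(A^TK)\ge c\,s\delta(\log n)^{-7},$$

and the right side is of larger order than $\tau$. Let $x$ be the posterior mean of $\chi+A^T\theta$ computed as though $\rho$ were absent from (12). If it were absent, (13) would give $S\le-c\,s\delta(\log n)^{-7}$ with probability tending to one.

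The presence of $\rho$ shifts $x$ by $U^T(2I+F)^{-1}n^{-1/2}\Phi^T\rho$. Given the parameters, every entry of $\Phi^T\rho$ is centered. For the columns built from $\varphi_j$ this is because $\gamma-e_0$ has no lag zero, and for the others because $\omega\perp\varphi_j$. Lemma 5, with $\sum_j\varphi_j^2\le Cm$, gives

$$E|\Phi^T\rho|^2\le Cn(m+s)\,E\big[\|\mu-\mu_*\|^2\|\gamma-e_0\|^2\big]\le Cm^2s/n .$$

The shift thus has norm $O_P(\sqrt s\,\delta^2)$. The unshifted error has norm $O_P(\sqrt s)$, so $S$ changes by $O_P(s\delta^2)=o_P(\tau)$. The success probability tends to one, and consequently

$$\Delta(\mathcal H_n,\mathcal H_n'\otimes\mathcal H_n'')\to1 .$$

*Arbitrary factors.* Put $\Delta_n=\Delta(\mathcal H_n,\mathcal E_n'\otimes\mathcal E_n'')$. Fixing the parameter of one factor turns that factor into parameter-free randomness. Hence $\Delta(\mathcal H_n',\mathcal E_n')\le\Delta_n$ and $\Delta(\mathcal H_n'',\mathcal E_n'')\le\Delta_n$. It follows that $\Delta(\mathcal H_n,\mathcal H_n'\otimes\mathcal H_n'')\le3\Delta_n$, which proves the theorem. ∎

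### E. Technical Lemmas

*Lemma 5:* Let $\varphi,\psi$ be bounded and centered, and let $W$ be an absolutely summable matrix. Then $\sum_{t,t'}W_{tt'}\varphi(u_t)\psi(u_{t'})$ has mean $\operatorname{tr}W\int\varphi\psi$ and variance at most

$$\|W\|_F^2\big(2\|\varphi\|^2\|\psi\|^2+\|\varphi\psi\|^2\big).$$

*Proof:* The diagonal terms are independent of one another and uncorrelated with the off-diagonal terms. The off-diagonal term $(t,t')$ is centered and is correlated only with itself and with $(t',t)$. The Cauchy–Schwarz inequality gives the bound. ∎

*Lemma 6:* Let $s\ge1$ and $m+s\le n^{1-c}$. Let $\nu$ be centered, with $\|\nu\|=1$ and $|\nu|\le L$. Let $\varphi_j$ be at most $m$ orthonormal functions, orthogonal to $1$ and $\nu$, with $\sum_j\varphi_j^2\le Cm$. Let $\pi$ be a filter on lags $0,\dots,s$ with $\|\pi\|=1$ and $\|\pi\|_1\le C$.

Let $\Phi$ have columns $T_\pi\varphi_j(u)$, $T_{e_i}\nu(u)$ for $0\le i\le s$, and $\mathbf1$. Then, with probability at least $1-C/n$,

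$$\|\Phi^T\Phi/n-I\|\le C\sqrt{(m+s)/n}\,\log n .$$

*Proof:* We use the matrix Bernstein inequality [14] in the following form. If $G_j$ are independent positive semidefinite $N\times N$ matrices with $\|G_j\|\le R$ and $\|\sum EG_j\|\le V$, then

$$\Big\|\sum(G_j-EG_j)\Big\|\le C\big(\sqrt{RVx}+Rx\big)$$

with probability at least $1-2Ne^{-x}$.

Every row of $\Phi$ has second moment matrix $I$. Divide the rows into consecutive groups of $s$, the last possibly shorter. Each group depends on a window of at most $2s$ inputs. The odd groups are mutually independent, and so are the even groups.

Consider one group. The following bounds hold outside an event of probability $n^{-5}$.

- The Bernstein inequality bounds the squared norm of $(\varphi_j(u_t))_{t,j}$, with $t$ in the window, by $C(m+s)\log n$. Filtering by $\pi$ increases the norm by at most the factor $\|\pi\|_1$.
- By Parseval's identity, the columns built from $\nu$ form a matrix of norm at most $\sup_x|\sum_t\nu(u_t)e^{\mathrm itx}|$, the sum running over the window. Hoeffding's inequality on a grid of $n^3$ frequencies bounds this by $C\sqrt{s\log n}$.
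- The constant column has norm at most $\sqrt s$.

So the Gram matrix $G_j$ of the group has norm at most $R=C(m+s)\log n$ with probability at least $1-n^{-5}$. Its norm never exceeds $Cn^2$. Replacing $G_j$ by $G_j1\{\|G_j\|\le R\}$ changes its mean by at most $Cn^{-3}$, and leaves all groups unchanged with probability at least $1-n^{-4}$. Apply the Bernstein inequality separately to the odd and even groups, with $V=n$ and $x=3\log n$. ∎

*Lemma 7:* In Stage 2 there is an event $\Omega$, depending only on the input and the nominal model, with $\Pr(\Omega^c)\le C/n$, on which $Q$ is an isometry. For every fixed $\xi\in\mathcal W_j$ with $\mathcal U_j\subset\mathcal A_l\oplus\mathcal B_l$,

$$E\,1_\Omega|X\xi-\sqrt nQ\xi|^2\le C(m_l+s_l)\|\xi\|_{\mathcal V}^2 .$$

*Proof:* By (5), $m+s\le n^{1-c}$. An orthonormal basis of any subspace of the level-$l$ histograms satisfies $\sum_i\varphi_i^2\le m_l$. Lemma 6 and the eigenvalue bounds on $\Sigma_\circ$ therefore give an event $\Omega$ on which

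$$c\sqrt n\,\|\xi'\|_{\mathcal V}\le|X\xi'|\le C\sqrt n\,\|\xi'\|_{\mathcal V}\quad\text{for all }\xi'\in\mathcal V. \tag{14}$$

In particular $X$ is injective on $\Omega$, so $Q$ is an isometry there. Define

$$\Lambda=\sup\big\{|X\xi\cdot X\xi'-n\langle\xi,\xi'\rangle|:\ \xi'\in\mathcal U_j,\ \|\xi'\|_{\mathcal V}\le1\big\}.$$

By equivalence of norms, $E\Lambda^2\le C\sum_{\xi'}\operatorname{Var}(X\xi\cdot X\xi')$. Here $\xi'$ runs over an $L^2$-orthonormal basis $\{\varphi_i\}$ of $\mathcal A_l$, the unit impulses of lags $0,\dots,s_l$, and the unit offset.

Write $\xi=(f,g,a)$. The terms of $X\xi\cdot X\xi'$ not involving an offset are quadratic forms as in Lemma 5, with

$$W=T_{\pi'}^T\Sigma_\circ^{-1}T_\pi,\qquad \pi'\in\{\bar\gamma^\circ,e_0,\dots,e_{s_l}\},\qquad \pi\in\{\bar\gamma^\circ,g\}.$$

By (3), $\|W\|_F^2\le Cn\|\pi\|^2$. Since $\sum_i\varphi_i^2\le m_l$ and $|\nu|\le L$, their variances sum to at most $Cn(m_l+s_l)\|\xi\|_{\mathcal V}^2$.

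The remaining random terms are linear in independent variables. Each has variance at most $Cn\|\xi\|_{\mathcal V}^2$, except the single term pairing $g$ with the unit offset. Its variance is at most $Cn\|g\|_1^2\le Cns_l\|g\|^2$. Altogether,

$$E\Lambda^2\le Cn(m_l+s_l)\|\xi\|_{\mathcal V}^2. \tag{15}$$

Now work on $\Omega$. Since $\xi\perp\mathcal U_{j-1}$, (14) gives

$$|\Pi_{j-1}X\xi|=\sup_{0\ne\xi'\in\mathcal U_{j-1}}\frac{X\xi\cdot X\xi'}{|X\xi'|}\le\frac{C\Lambda}{\sqrt n}.$$

Put $M=Y_j^*Y_j$. For a unit vector $\xi'\in\mathcal W_j$,

$$\langle(M-nI)\xi,\xi'\rangle=\big[X\xi\cdot X\xi'-n\langle\xi,\xi'\rangle\big]-\Pi_{j-1}X\xi\cdot X\xi'.$$

By (14) and the preceding bound, this is at most $C\Lambda$ in absolute value. Since $|\sqrt x-\sqrt n|\le|x-n|/\sqrt n$ for $x\ge0$, the spectral theorem gives $\|(M^{1/2}-\sqrt nI)\xi\|_{\mathcal V}\le C\Lambda/\sqrt n$. Finally,

$$X\xi-\sqrt nQ\xi=\Pi_{j-1}X\xi+Q_j(M^{1/2}-\sqrt nI)\xi ,$$

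so $|X\xi-\sqrt nQ\xi|\le C\Lambda/\sqrt n$. The result follows from (15). ∎
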